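\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Jup}{\overline{\mathbb{J}}}
\newcommand{\Jlo}{\underline{\mathbb{J}}}

\begin{document}
\title{The price of pure stopping in semi-Markov zero-sum games with private signals and first-passage risk probability criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider a zero-sum semi-Markov game with control and stopping under the first-passage risk probability criterion, in which each player receives private signals about the unobservable state. Without such signals the game is known to have a value in ordinary stopping times. We determine how badly this can fail. Suppose that the action sets are finite, the semi-Markov kernel has a density, and the target set is reached almost surely. Let $V$ be the value when stopping may be randomized. With ordinary stopping times the upper value is at most $V-V\ln V$, and finite examples show that this curve is best possible at every point. The lower value is at least $2V^3/27$, and the exponent $3$ is best possible. If the terminal rewards are ordered and $V\le 3/4$, the lower value is at least $V+(1-V)\ln(1-V)$, which is again best possible. The density is essential: with constant sojourn times, the upper and lower values can be arbitrarily close to $1$ and $0$.
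\end{abstract}

\section{Introduction}

Stopping games describe conflicts in which either party may end the interaction. Under a risk probability criterion, the parties care about the probability that the accumulated reward stays below a given level. When the state is only partially observable, it is usually assumed that both players make the same observations. In practice one of them often sees a little more, for instance the result of an inspection that is published one period later. The decision not to stop then reveals something about the private observation, and the opponent can exploit it. A player can hide this information by randomizing the stopping time. It is natural to ask how much is lost by a player who does not, and who follows a deterministic stopping rule that the opponent may know.

Partially observable discrete-time games with the risk probability criterion were studied in \cite{WC}, and stopping was added in \cite{ZXL}. Approximation of fully observable stopping games with this criterion is treated in \cite{WGGZ}. Our starting point is the theorem of Bhabak, Bose, Pal and Saha \cite{BBPS}. It gives a value and a saddle point in ordinary stopping times for the first-passage semi-Markov game with common observations. No order between the terminal rewards is assumed there, and Player 1 has priority when both players stop. Under asymmetric information, Dynkin games need not have a value in ordinary stopping times; see \cite[Section 2.1]{Grun} and \cite[Section 6]{DMP}. Values in randomized stopping times were obtained in \cite{GG,Grun} and, for general filtrations, in \cite{DMP}. Classical purification theorems \cite{AKRRW,DWW} rely on atomless observations that the opponent does not share, so they do not apply to public sojourn times and binary private signals. Atomless common information is used for multiplayer stopping games in \cite{SST}. We know of no earlier quantitative bound on the failure of the value for general private signals.

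In this paper we add arbitrary private signals to the model of \cite{BBPS}, with finite action sets. Both the actions and the stopping decisions may depend on these signals. As in \cite{BBPS}, the kernel has a density and the target set is reached almost surely. Let $\Jlo$ and $\Jup$ be the lower and upper values in ordinary stopping times, and let $V$ be the value with randomized stopping. We prove that
\[
\tfrac{2}{27}V^3\le \Jlo\le V\le \Jup\le V-V\ln V .
\]
The bounds do not depend on the state spaces, the signals or the length of the game. The curve on the right is best possible at every point, and the bound on the left is best possible up to a constant factor. Thus priority matters. A player who can win with a small probability $v$ by randomizing keeps, in the worst case, about $v^2/2$ with priority and only order $v^3$ without it. If the terminal rewards satisfy $\zeta_1\le\zeta_2$, the exact bound for Player 2 is the mirror image of that for Player 1 in the range $V\le3/4$. If moreover Player 1 has no private signal, the supremum of $\Jup-\Jlo$ is exactly $1/e$. The extremal examples have at most four hidden states, and their signals are single bits that become public in the next round. All these bounds fail for constant sojourn times. For games without controls, however, we prove $(1-\Jup)^{1/3}+\Jlo^{1/3}\ge1$ for any sojourn distribution, and the exponent $1/3$ is best possible.

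The proofs use the fine digits of the sojourn times as a public lottery. The opponent sees this lottery, so it cannot replace private randomization. We drive it with rescaled stopping probabilities and bound the resulting leak of information by an exponential supermartingale. The cubic bound needs a second argument, which amplifies the opponent's attempts to stop simultaneously. The existence of $V$ follows the minimax approach of \cite{DMP}, written in the sequence form of \cite{vS}, and we claim no novelty for that step. The function $x-x\ln x$ also bounds the prophet region of Hill and Kertz \cite{HK}, and exponential weights are familiar from online contention resolution \cite{LS}. We use neither result, and neither of our players is a prophet.

Section 2 describes the game and the public lottery. Section 3 proves the bounds. Section 4 constructs the examples that show their sharpness.

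\section{Game Model}

The game is given by
\[
\{X,Y,A,B,\{A(x),B(x):x\in X\},D,Q,Q_0,r,\zeta_1,\zeta_2,g_1,g_2\},
\]
with the following components.
\begin{itemize}
\item $X$ and $Y$ are the Borel spaces of observable and hidden states, and $D\subset X$ is a Borel target set.
\item $A$ and $B$ are the finite action sets of Players 1 and 2. The nonempty sets $A(x)\subset A$ and $B(x)\subset B$ of admissible actions depend measurably on $x$.
\item $Q(d\theta,dx',dy'\mid x,y,a,b)$ is the joint law of the sojourn time $\theta>0$ and the next state. The initial hidden state has law $Q_0$.
\item The reward rate $r(x,y,a,b)$ and the terminal rewards $\zeta_1(x,y)$, $\zeta_2(x,y)$ are non-negative Borel functions.
\item $g_k$ is a Borel map from $X\times Y$ to a Borel space. Its value is the private signal of Player $k$.
\end{itemize}
When $g_1$ and $g_2$ are constant, this is the game of \cite{BBPS}. We fix an initial observable state $x\notin D$, a profit level $\lambda\in\mathbb R$ and a discount rate $\alpha>0$.

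At decision epoch $n$ the state is $(X_n,Y_n)$. The game ends if $X_n\in D$, and otherwise either player may stop it. If neither does, they simultaneously choose actions $A_n$ and $B_n$. The sojourn time $\Theta_{n+1}$ and the next state are then drawn from $Q$. We write $T_n=\Theta_1+\dots+\Theta_n$ and $\tau_D=\inf\{n:X_n\in D\}$. The public history and the history of Player $k$ are
\[
H_n=(X_0,A_0,B_0,\Theta_1,\dots,\Theta_n,X_n),\qquad
H_n^k=\bigl(H_n,(g_k(X_i,Y_i))_{i\le n}\bigr).
\]

\noindent\textbf{Strategies:} A strategy of Player $k$ is a sequence $\sigma^k=(\pi_n^k,\beta_n^k)_{n\ge0}$ of Borel functions of $H_n^k$. Here $\pi^k_n$ is a distribution on the admissible actions and $\beta_n^k\in[0,1]$. The player stops at the first epoch $\tau_k$ at which an independent private coin with success probability $\beta_n^k$ succeeds. The set of strategies is $\Sigma_k$. A strategy has \emph{pure stopping} if every $\beta_n^k$ takes values in $\{0,1\}$, so that $\tau_k$ is an ordinary stopping time. These strategies form the set $\Sigma_k^0$. As in \cite{BBPS}, their actions may still be randomized. The state process is defined at all epochs by $(\pi^1,\pi^2)$, regardless of stopping.

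\begin{assumption}\label{density}
There are $\sigma$-finite measures $\xi_X,\xi_Y$ and a Borel function $q$ such that
\[
Q(d\theta,dx',dy'\mid x,y,a,b)=q(\theta,x',y'\mid x,y,a,b)\,d\theta\,\xi_X(dx')\,\xi_Y(dy').
\]
\end{assumption}

\begin{assumption}\label{passage}
Under every pair $(\pi^1,\pi^2)$, $\tau_D<\infty$ almost surely.
\end{assumption}

\noindent\textbf{Risk probability criterion:} The total reward of Player 1 is
\begin{align*}
\Gamma={}&\sum_{n<\tau_1\wedge\tau_2\wedge\tau_D} r(X_n,Y_n,A_n,B_n)\int_{T_n}^{T_{n+1}}e^{-\alpha t}\,dt\\
&+e^{-\alpha T_{\tau_1}}\zeta_1(X_{\tau_1},Y_{\tau_1})I_{\{\tau_1\le\tau_2,\ \tau_1<\tau_D\}}
+e^{-\alpha T_{\tau_2}}\zeta_2(X_{\tau_2},Y_{\tau_2})I_{\{\tau_2<\tau_1\wedge\tau_D\}} .
\end{align*}
Player 1 minimizes and Player 2 maximizes $\mathbb J(\sigma^1,\sigma^2)=\PP(\Gamma\le\lambda)$. We say that Player 2 \emph{wins} if $\Gamma\le\lambda$, and that Player 1 wins otherwise. Let $W_k$ be the probability that Player $k$ wins. Let $W_k^N$ be the probability that Player $k$ wins and $\tau_1\wedge\tau_2\wedge\tau_D\le N$.

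\medskip
\noindent\textbf{Upper and lower values:} These are taken over strategies with pure stopping:
\[
\Jup=\inf_{\Sigma_1^0}\sup_{\Sigma_2^0}\mathbb J,\qquad
\Jlo=\sup_{\Sigma_2^0}\inf_{\Sigma_1^0}\mathbb J .
\]
Thus $p_1:=1-\Jup$ and $p_2:=\Jlo$ are the winning probabilities that the players can guarantee with pure stopping.

\begin{rem}\label{average}
Suppose that a strategy guarantees a bound on $W_k$ or $W_k^N$ against every reply with pure stopping. Then it guarantees the same bound against every reply, including replies that use additional independent private random variables. This follows by conditioning on those variables and on the uniform variables that generate the opponent's coins.
\end{rem}

\subsection{Public lottery}

In the \emph{lottery game}, a random variable $U_n$ is shown to both players at epoch $n$, before they decide whether to stop. The $U_n$, $n\ge0$, are uniform on $(0,1)$, and each is independent of everything that precedes it. A \emph{lottery strategy} of Player $k$ is a sequence $(\pi_n,d_n)$ of Borel functions of $H_n^k$, with $d_n\ge0$. It chooses actions according to $\pi_n$ and stops at
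\[
\tau=\inf\{n:U_n\le d_n\}.
\]
The opponent's actions and stopping decision at epoch $n$ may depend on $U_0,\dots,U_n$.

\begin{prop}\label{lottery}
Let Assumption \ref{density} hold. If a lottery strategy of Player $k$ guarantees $W_k^N\ge p$ against every reply with pure stopping in the lottery game, then $p_k\ge p$.
\end{prop}

\begin{proof}
We first remove $U_0$. Round $d_0\wedge1$ down to a multiple of $1/m$. This changes $W_k^N$ by at most $1/m$, and the strategy now uses $U_0$ only through $i=\lceil mU_0\rceil$. Let $\sigma_i$ be the strategy with this index frozen. Some $\sigma_i$ guarantees $p-1/m$ against all replies that ignore $U_0$. Otherwise the opponent could read off $i$ and use a reply that holds $\sigma_i$ below $p-1/m$. Fix such a $\sigma_i$.

Divide $\mathbb R_+$ into intervals of length $1/j$. On each interval $E$, separating the odd and even binary digits of the relative position gives a measure-preserving Borel bijection $E\to E\times(0,1)$, up to null sets. Together these maps define
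\[
\Phi_j=(\Phi_j',\Phi_j''):\mathbb R_+\to\mathbb R_+\times(0,1),\qquad |\Phi_j'(\theta)-\theta|\le1/j .
\]
In the original game let Player $k$ follow $\sigma_i$, with $\Phi_j(\Theta_n)$ in place of $(\Theta_n,U_n)$ for $n\ge1$. This strategy has pure stopping. Since $\Phi_j$ is invertible, every reply in the original game arises in the same way from a reply in the lottery game. Null sets are harmless by Assumption \ref{density}.

Let $e$ specify the actions at epochs $0,\dots,N-1$, the epoch $n\le N$ at which the game ends, and which of the three possible endings occurs. There are finitely many such $e$. Put $w=(y_0,x_1,y_1,\dots,x_N,y_N)$ and $\mu=Q_0\otimes(\xi_X\otimes\xi_Y)^{\otimes N}$. In the original game
\[
W_k^N=\sum_e\int F_e(\theta,w)\,S_e(\theta,w)\,d\theta\,\mu(dw),\qquad\theta\in\mathbb R_+^N .
\]
Here $F_e$ is the product of the densities $q$ and the indicator that the specified ending is a win, and it is zero for inadmissible actions. It is integrable and does not depend on the strategies. The factor $S_e\in[0,1]$ is the product of the action probabilities and the indicator that the game ends as specified.

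By the change of variables $\Phi_j$, the corresponding probability in the lottery game is the same sum with $F_e(\Phi_j'\theta,w)$ in place of $F_e(\theta,w)$, where $\Phi_j'$ acts coordinatewise. Uniformly in the reply, the two probabilities therefore differ by at most
\[
\sum_e\|F_e-F_e\circ\Phi_j'\|_{L^1}.
\]
This tends to zero as $j\to\infty$. Indeed, composition with $\Phi_j'$ is an isometry of $L^1$, and convergence is clear for functions $f(\theta)I_C(w)$ with $f$ continuous of compact support and $\mu(C)<\infty$. Their span is dense. Since $W_k\ge W_k^N$, we get $p_k\ge p-1/m$ for every $m$.
\end{proof}

\section{Bounds on the upper and lower values}

We start with the game in which stopping may be randomized. We use the following case of Sion's theorem \cite{Sion}: a function on the product of two compact convex subsets of topological vector spaces has a saddle point if it is affine and continuous in each variable separately.

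\begin{lem}\label{value}
Under Assumption \ref{passage}, $\mathbb J$ has a saddle point on $\Sigma_1\times\Sigma_2$. Let $V$ be the value, and put $v_1=1-V$ and $v_2=V$. If $\sigma$ is optimal for Player $k$, then the infimum of $W_k^N$ over all replies to $\sigma$ tends to $v_k$ as $N\to\infty$.
\end{lem}

\begin{proof}
Let $\PP^0$ be the law of the process when all actions are chosen uniformly among the admissible ones. For a strategy of Player 1 put $c^1_{-1}=1$ and
\[
u_n^1=c^1_{n-1}\beta_n^1,\qquad
c_n^1=c^1_{n-1}(1-\beta^1_n)\,|A(X_n)|\,\pi_n^1(A_n\mid H_n^1).
\]
Then $u_n^1$ is a function of $H_n^1$, $c_n^1$ is a function of $(H_n^1,A_n)$, and
\[
0\le u_n^1,c_n^1\le|A|^{n+1},\qquad u_n^1+\EE^0[c_n^1\mid H_n^1]=c_{n-1}^1 .
\]
Conversely, up to null sets, every sequence with these properties comes from a strategy. One takes $\beta_n^1=u_n^1/c^1_{n-1}$ and $\pi_n^1(a\mid H_n^1)$ proportional to $c_n^1(H_n^1,a)$, with arbitrary choices when a denominator vanishes. These sequences form a convex set, which is compact in the product of the weak topologies of $L^2(\PP^0)$. The same holds for Player 2.

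Relative to $\PP^0$, the weights of an ending at epoch $n$ by a stop of Player 1, by a stop of Player 2 alone, and by first passage are respectively
\[
u_n^1c_{n-1}^2I_{\{n<\tau_D\}},\qquad
(c_{n-1}^1-u_n^1)u_n^2I_{\{n<\tau_D\}},\qquad
c^1_{n-1}c^2_{n-1}I_{\{n=\tau_D\}} .
\]
Hence $W_k^N$ is affine and continuous in each player's sequence separately. By Assumption \ref{passage}, $W_k^N\uparrow W_k$. So $W_1$ and $W_2$ are separately affine and lower semicontinuous. As $W_1+W_2=1$, both are separately continuous, and Sion's theorem applies.

Finally, for $\varepsilon>0$, the sets of replies to $\sigma$ with $W_k^N\le v_k-\varepsilon$ are compact, decrease with $N$, and have empty intersection. One of them is therefore empty.
\end{proof}

By Remark \ref{average}, $\Jlo\le V\le\Jup$. Our main theorem gives bounds in the opposite direction. We set $0\ln0=0$.

\begin{thm}\label{main}
Under Assumptions \ref{density} and \ref{passage}, the following statements hold.
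\begin{itemize}
\item[(a)] $\Jup\le V-V\ln V$. If $g_1$ is constant, then $\Jup=V$.
\item[(b)] $\Jlo\ge 2V^3/27$.
\item[(c)] If $\zeta_1\le\zeta_2$, then
\[
\Jlo\ge1-e^{-\rho}-\rho(1-V)\qquad\text{for }0\le\rho\le\ln4 .
\]
In particular $\Jlo\ge\max\{V^2/2,\,V-1/e\}$, and $\Jlo\ge V+(1-V)\ln(1-V)$ when $V\le3/4$.
\end{itemize}
\end{thm}

The proof rests on two auxiliary lemmas, which share the following setting. Fix $k$, $N$ and a strategy $\sigma=(\pi_n,\beta_n)$ of Player $k$ that guarantees $W_k^N\ge v$. For $\rho\ge0$ put
\[
G_n=\prod_{i<n}(1-\beta_i),\qquad z_n=\rho G_n,\qquad d_n=z_n-z_{n+1}.
\]
Let $\sigma_\rho$ be the lottery strategy $(\pi_n,d_n)$, with stopping time $\tau$. Fix a reply $(\pi',\tau')$ with pure stopping in the lottery game.

Let $\mathcal F_n$ be generated by $H_n$, $Y_0,\dots,Y_n$ and $U_0,\dots,U_{n-1}$. Thus $U_n$ is independent of $\mathcal F_n$. Put $\kappa=\tau_D\wedge(N+1)$. For $n<\kappa$, define $\mathcal F_n$-measurable indicators of a win for Player $k$ at epoch $n$:
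\begin{itemize}
\item $\varphi_n$, if Player $k$ alone stops;
\item $\psi_n$, if the opponent alone stops;
\item $\omega_n$, if both stop. Thus $\omega_n=\varphi_n$ for $k=1$, and $\omega_n=\psi_n$ for $k=2$.
\end{itemize}
Let $\chi$ be the indicator that $\tau_D\le N$ and that Player $k$ wins if nobody stops.

The strategy $\sigma$ does not use the $U_n$. Hence the opponent can also play $(\pi',\tau')$ against $\sigma$ in the original game, by drawing the $U_n$ privately. The joint law of the states, actions, sojourn times and $U_n$ is the same in the two situations. By Remark \ref{average}, $\sigma$ achieves $W_k^N\ge v$ against this reply.

\begin{lem}\label{exp}
Suppose that $k=1$, or that $k=2$, $\zeta_1\le\zeta_2$ and $\rho\le\ln4$. Then $\sigma_\rho$ guarantees
\[
W_k^N\ge1-e^{-\rho}-\rho(1-v).
\]
\end{lem}

\begin{proof}
For $n<\kappa$ put
\[
C_n=d_n(1-\varphi_n)I_{\{\tau'>n\}}+\bigl[d_n(1-\omega_n)+z_{n+1}(1-\psi_n)\bigr]I_{\{\tau'=n\}} .
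\]
Put also $C_\kappa=z_\kappa(1-\chi)I_{\{\tau'\ge\kappa\}}$, and $C_n=0$ for $n>\kappa$. Averaging over the private coins of $\sigma$ shows that $\EE\sum_nC_n$ is $\rho$ times the probability that $\sigma$ fails to win by epoch $N$. Therefore
\begin{equation}\label{virtual}
\EE\sum_nC_n\le\rho(1-v).
\end{equation}

Now consider the play of $\sigma_\rho$. For $n<\kappa$, let $L_n$ indicate that it ends at epoch $n$ with a loss for Player $k$. Put $L_\kappa=(1-\chi)I_{\{\tau\wedge\tau'\ge\kappa\}}$, and $L_n=0$ for $n>\kappa$. Then $\EE\sum_nL_n=1-W_k^N$. Define
\[
M_n=e^{-z_n}I_{\{\tau\wedge\tau'\wedge\kappa\ge n\}},\qquad
\Delta_n=L_n-C_n+M_{n+1}.
\]
We claim that
\begin{equation}\label{step}
\EE[\Delta_n\mid\mathcal F_n]\le M_n .
\end{equation}
If $M_n=0$, then $\Delta_n=-C_n\le0$. If $M_n>0$ and $n=\kappa$, then $\Delta_n=(1-\chi)(1-z_n)\le e^{-z_n}$. So let $M_n>0$ and $n<\kappa$, and write $d=d_n$.

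\emph{Case 1: $\omega_n=\varphi_n$.} If $U_n\le d$, then $\Delta_n\le(1-d)(1-\varphi_n)$. If $U_n>d$, then
\[
\Delta_n\le e^{-z_{n+1}}-d(1-\varphi_n).
\]
This is an equality when $\tau'>n$. When $\tau'=n$, it follows from $(1-\psi_n)(1-z_{n+1})\le e^{-z_{n+1}}$. Hence
\[
\EE[\Delta_n\mid\mathcal F_n]\le\bigl((d\wedge1)-d\bigr)(1-\varphi_n)+(1-d)^+e^{-z_{n+1}}\le e^{-z_n}.
\]

\emph{Case 2: $\omega_n\ne\varphi_n$.} Then $k=2$, and $\zeta_1\le\zeta_2$ forces $\varphi_n=0$ and $\psi_n=\omega_n=1$. If $\tau'=n$, then $\Delta_n=0$. If $\tau'>n$, then $\Delta_n=1-d$ for $U_n\le d$, and $\Delta_n=e^{-z_{n+1}}-d$ for $U_n>d$. So $\Delta_n\le0$ when $d\ge1$. When $d<1$,
\begin{align*}
\EE[\Delta_n\mid\mathcal F_n]&\le d(1-d)+(1-d)(e^{-z_{n+1}}-d)^+\\
&=\max\{d(1-d),\,(1-d)e^{-z_{n+1}}\}\le\max\{1/4,\,e^{-z_n}\}.
\end{align*}
The last expression equals $e^{-z_n}$, because $z_n\le\rho\le\ln4$.

This proves \eqref{step}. Summing over $0\le n\le N+1$ and using \eqref{virtual}, we obtain $1-W_k^N\le e^{-\rho}+\rho(1-v)$.
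\end{proof}

Without the order condition, Player 1 can cancel a winning stop of Player 2 by stopping on the same values of $U_n$. The next lemma shows that this cannot be done too cheaply, since the same stops, made more often, would defeat $\sigma$.

\begin{lem}\label{cubic}
Let $k=2$, $v>0$ and $\rho=2v/3$. Then $\sigma_\rho$ guarantees $W_2^N\ge2v^3/27$.
\end{lem}

\begin{proof}
Let $p$ be the value of $W_2^N$ when $\sigma_\rho$ meets $(\pi',\tau')$. Put
\[
K=\frac{9}{2v^2},\qquad s_n=\PP(\tau'=n\mid\mathcal F_n),\qquad s_n'=\min\{1,Ks_n\}.
\]
Note that $K\ge1/\rho\ge1$. The number $s_n$ is the Lebesgue measure of the set of values of $U_n$ for which $\tau'=n$. It is therefore a function of $H_n^1,U_0,\dots,U_{n-1}$.

Define a randomized stopping time $\tau''\le\tau'$ of Player 1 as follows. At epoch $n$, stop if $\tau'=n$. Otherwise stop with probability $(s'_n-s_n)/(1-s_n)$, using a new private coin, where $0/0=0$. Add the new coins of epochs before $n$ to $\mathcal F_n$. Then
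\[
\PP(\tau''=n\mid\mathcal F_n)=s_n'I_{\{\tau''\ge n\}} .
\]
The guarantee of $\sigma$ against $(\pi',\tau'')$ reads
\begin{equation}\label{amplified}
v\le\EE\Bigl[\sum_{n<\kappa\wedge\tau''}(G_n-G_{n+1})\varphi_n
+G_{\tau''}\psi_{\tau''}I_{\{\tau''<\kappa\}}+G_\kappa\chi I_{\{\tau''\ge\kappa\}}\Bigr].
\end{equation}
Each term belongs to an epoch, namely $n$, $\tau''$ or $\kappa$. The terms that belong to epochs later than $\tau$ sum to at most $G_{\tau+1}I_{\{\tau<\kappa\}}$. The expectation of this quantity is at most
\[
\rho\,\EE\sum_n(G_n-G_{n+1})G_{n+1}\le\frac\rho2\,\EE\sum_n(G_n^2-G_{n+1}^2)\le\frac\rho2 .
\]
Let $E_n=\{n<\kappa,\ \tau\wedge\tau''\ge n\}\in\mathcal F_n$. Then \eqref{amplified} gives
\begin{equation}\label{first}
v-\frac\rho2\le\sum_n\EE\Bigl[I_{E_n}\Bigl(\frac{(1-s_n')d_n}{\rho}\varphi_n+s_n'\psi_n\Bigr)\Bigr]
+\EE\bigl[\chi I_{\{\tau\wedge\tau''\ge\kappa\}}\bigr].
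\end{equation}

On $E_n$, the play of $\sigma_\rho$ against $(\pi',\tau')$ is still running. Given $\mathcal F_n$, Player 1 stops it at epoch $n$ with probability $s_n$, and Player 2 alone stops it with probability at least $(d_n-s_n)^+$. Hence
\begin{equation}\label{second}
p\ge\sum_n\EE\bigl[I_{E_n}\bigl((d_n-s_n)^+\varphi_n+s_n\psi_n\bigr)\bigr]
+\EE\bigl[\chi I_{\{\tau\wedge\tau''\ge\kappa\}}\bigr].
\end{equation}
Since either $s_n'=1$ or $s_n'=Ks_n$, we have
\[
(1-s_n')d_n\le(d_n-s_n)^++s_n'/K .
\]
Moreover $s_n'\le Ks_n$ and $\sum_n\EE[I_{E_n}s_n']\le\sum_n\PP(\tau''=n)\le1$. Comparing \eqref{first} with \eqref{second}, we obtain
\[
v\le Kp+\frac1{K\rho}+\frac\rho2=Kp+\frac{2v}3 .
\]
Thus $p\ge v/(3K)=2v^3/27$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Apply Lemmas \ref{exp} and \ref{cubic} to an optimal strategy from Lemma \ref{value}, use Proposition \ref{lottery}, and let $N\to\infty$. Lemma \ref{cubic} gives (b). Lemma \ref{exp} with $k=2$ gives the first assertion of (c). The others follow on taking $\rho=V$, $\rho=1$ and $\rho=-\ln(1-V)$.

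With $k=1$ we get $\Jup\le e^{-\rho}+\rho V$ for all $\rho\ge0$. Take $\rho=-\ln V$, or let $\rho\to\infty$ if $V=0$. This proves the first assertion of (a).

Finally let $g_1$ be constant and let $(\pi_n,\beta_n)$ be optimal for Player 1. Consider the lottery strategy with $d_n=\beta_n$. Now $\beta_n$ is public. So Player 2 can imitate any reply to this strategy in the original game, by privately drawing $U_n$ uniformly on $(\beta_n,1)$, or arbitrarily if $\beta_n=1$. This is the law of $U_n$ given that Player 1 does not stop at epoch $n$. If Player 1 does stop, the decision of Player 2 is irrelevant. The lottery strategy therefore has at least the guarantee on $W_1^N$ that $(\pi_n,\beta_n)$ has. Proposition \ref{lottery} and Lemma \ref{value} give $p_1\ge v_1$, so $\Jup=V$.
\end{proof}

The last step is close to an observation in \cite{DEG}: a player with nothing to hide and no reason to avoid simultaneous stopping should not need to randomize.

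\begin{cor}\label{gap}
Let Assumptions \ref{density} and \ref{passage} hold and let $\zeta_1\le\zeta_2$. Then $\Jup-\Jlo\le\ln2$. If also $g_1$ is constant, then $\Jup-\Jlo\le1/e$.
\end{cor}

\begin{proof}
For $V\le3/4$, parts (a) and (c) bound the difference by $-V\ln V-(1-V)\ln(1-V)\le\ln2$. For $V>3/4$, taking $\rho=\ln4$ gives $1-\Jlo\le(1+\ln4)/4<\ln2$. If $g_1$ is constant, then $\Jup=V$ and $\Jlo\ge V-1/e$.
\end{proof}

When there are no controls, a cubic bound holds even without a density. In particular, the next theorem applies in discrete time.

\begin{thm}\label{nocontrol}
If $A$ and $B$ are singletons and Assumption \ref{passage} holds, then
\[
(1-\Jup)^{1/3}+\Jlo^{1/3}\ge1 .
\]
\end{thm}

\begin{proof}
Fix $t_1\in(0,1)$ and put $t_2=1-t_1$. Let $\varphi_n^k$ indicate that Player $k$ wins if his stop ends the game at epoch $n$. Order the decisions $(n,k)$ lexicographically, which agrees with the priority of Player 1. We define stopping rules recursively in this order. Let $R_{n,k}$ be the event that $n<\tau_D$ and no earlier decision was a stop. Player $k$ stops at epoch $n$ on
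\[
S_{n,k}=\bigl\{\EE[(\varphi_n^k-t_k)I_{R_{n,k}}\mid H_n^k]\ge0\bigr\}.
\]
Call the resulting stopping times $\tau_1,\tau_2$. Let $O_k$ be the event that their play is ended by Player $k$, or ends by first passage with a win for Player $k$. Then $\PP(O_1)+\PP(O_2)=1$. Let $F$ be the part of $O_1$ on which Player 1 wins. By the definition of $S_{n,1}$, $\PP(F)\ge t_1\PP(O_1)$.

Let $\tau'$ be any stopping time of Player 2, and put
\[
E=\bigcup_n\bigl((\{\tau'=n\}\cap R_{n,2})\setminus S_{n,2}\bigr).
\]
On $F\setminus E$, the time $\tau_1$ also wins against $\tau'$. On $E$, the play of $(\tau_1,\tau')$ is ended by Player 2. The set $\{\tau'=n\}\setminus S_{n,2}$ is determined by $H_n^2$, so the probability that $E$ occurs and Player 2 wins is at most $t_2\PP(E)$. Consequently $\tau_1$ wins against $\tau'$ with probability at least
\[
\PP(F\setminus E)+t_1\PP(E)\ge t_1\PP(F)\ge t_1^2\,\PP(O_1).
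\]
Thus $p_1\ge t_1^2\PP(O_1)$. The same argument gives $p_2\ge t_2^2\PP(O_2)$. Hence
\[
1\le\inf_{0<t<1}\Bigl(\frac{p_1}{t^2}+\frac{p_2}{(1-t)^2}\Bigr)=\bigl(p_1^{1/3}+p_2^{1/3}\bigr)^3 .\qedhere
\]
\end{proof}

\section{Sharpness of the bounds}

\begin{thm}\label{sharp}
Let $v\in(0,1)$ and $\varepsilon>0$. For each of (a)--(c) there is a game with finite state spaces, exponential sojourn times and binary signals that satisfies Assumptions \ref{density} and \ref{passage}, has $|V-v|<\varepsilon$, and has the stated properties.
\begin{itemize}
\item[(a)] $\zeta_1\le\zeta_2$, $g_2$ is constant, and $\Jup>v-v\ln v-\varepsilon$.
\item[(b)] There are no controls, and $\Jlo\le v^3/(1-v+v^2)\le4v^3/3$.
\item[(c)] $\zeta_1\le\zeta_2$, $g_1$ is constant, and $\Jlo<v+(1-v)\ln(1-v)+\varepsilon$.
\end{itemize}
Moreover, Assumption \ref{density} cannot be removed from Theorem \ref{main}.
\begin{itemize}
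\item[(d)] There is a finite game with unit sojourn times, bounded $\tau_D$ and $\zeta_1\le\zeta_2$ in which $V<\varepsilon$ and $\Jup>1-\varepsilon$. There is another such game in which $V>1-\varepsilon$ and $\Jlo<\varepsilon$.
\end{itemize}
\end{thm}

We describe the examples by saying who wins. They are placed in the model as follows. Take $\lambda=0$ and add observable states $*$ and $\partial$, with $D=\{\partial\}$. At $*$ let $r=\zeta_1=\zeta_2=1$, and let the next state be $\partial$. Elsewhere let $r=0$. A transition awards the game to Player 1 by moving to $*$, and to Player 2 by moving to $\partial$. At the other states let $\zeta_k=1$ if a stop by Player $k$ is a win for Player 1, and $\zeta_k=0$ otherwise. Then $\zeta_1\le\zeta_2$ means that there is no state at which each player would win by stopping alone. In Examples \ref{ex1} and \ref{ex2} the sojourn times are independent standard exponential variables, independent of the state transitions.

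\begin{example}\label{ex1}
Fix $k\in\{1,2\}$, $w\in(0,1)$, $m\ge1$ and $\gamma\in(0,1)$. Define $\delta$ by $(1-\delta)^m=1-w$, and put $w_j=1-(1-\delta)^{m-j}$. Then
\begin{equation}\label{fair}
w_0=w,\qquad w_m=0,\qquad w_j=\delta+(1-\delta)w_{j+1}.
\end{equation}
The game has a public level $j\in\{0,\dots,m-1\}$, initially $0$. At each epoch at level $j$, a new hidden state $Y\in\{0,1,2\}$ is drawn with probabilities
\[
1-\delta,\qquad\delta(1-w_j),\qquad\delta w_j .
\]
Player $k$ observes whether $Y\ge1$, and the next observable state makes this bit public. The opponent has no private signal. A stop by Player $k$ wins exactly when $Y=2$. A stop by the opponent always loses. If nobody stops, the opponent chooses one of two actions.
\begin{itemize}
\item \emph{Pass.} The opponent wins with probability $\gamma$. Otherwise play continues at level $j$.
\item \emph{Challenge.} If $Y\ge1$, Player $k$ wins. If $Y=0$, play moves to level $j+1$, and the opponent wins if $j+1=m$.
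\end{itemize}
There are at most $m$ challenges, so Assumption \ref{passage} holds.
\end{example}

\begin{lem}\label{lemex1}
In Example \ref{ex1}, $p_k\le w-m\delta(1-w)$, and $v_k\to w$ as $\gamma\to0$.
\end{lem}

\begin{proof}
Fix a strategy of Player $k$ with pure stopping. Call an epoch \emph{armed} if the strategy would stop there on observing $Y\ge1$. All earlier signals are public, so the public history determines whether an epoch is armed. Let the opponent never stop, and challenge exactly at the armed epochs.

Player $k$ cannot win at an unarmed epoch. At an armed epoch at level $j$, he wins with probability $\delta w_j$. Play continues only if $Y=0$, and then it moves to the next level. His winning probability is therefore at most
\[
\sum_{j<m}(1-\delta)^j\delta w_j=\sum_{j<m}\delta\bigl((1-\delta)^j-(1-w)\bigr)=w-m\delta(1-w).
\]

If the opponent always passes, Player $k$ can win only by stopping. Given his information, each stop wins with probability at most $w$. Thus $v_k\le w$.

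Conversely, let Player $k$ stop with probability $h$ whenever $Y\ge1$. Let $Z_n=w_j$ while play is at level $j$. Once the winner is decided, let $Z_n$ indicate a win for Player $k$. At level $j$, the conditional mean of $Z_{n+1}$ after a pass is
\[
\delta hw_j+(1-\delta h)(1-\gamma)w_j\ge w_j-\gamma .
\]
After a challenge it is, by \eqref{fair},
\[
\delta hw_j+\delta(1-h)+(1-\delta)w_{j+1}\ge w_j-\delta h .
\]
If the opponent stops, it is at least $1-\delta h(1-w_j)\ge w_j$. The expected number of epochs until the winner is decided is at most $1/(\delta h)$, and there are at most $m$ challenges. By bounded convergence,
\[
v_k\ge w-\frac{\gamma}{\delta h}-m\delta h .
\]
Take $h=\sqrt\gamma$.
\end{proof}

\begin{example}\label{ex2}
Fix $v,\gamma\in(0,1)$ and put $c=1-v+v^2$. There are no controls. Play proceeds in rounds of two epochs. In each round a new hidden state $Y\in\{0,1,2,3\}$ is drawn with probabilities
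\[
\frac{(1-v)^2}{c},\qquad\frac{v(1-v)}{c},\qquad\frac{v^2(1-v)}{c},\qquad\frac{v^3}{c},
\]
and it is kept for both epochs. Player 1 observes whether $Y\ge2$, and Player 2 observes whether $Y\ge1$. The outcomes of stopping are as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & Stop by Player 1 wins & Stop by Player 2 alone wins\\ \hline
First epoch & if and only if $Y=2$ & if and only if $Y\ge2$\\
Second epoch & if and only if $Y=0$ & never
\end{tabular}
\end{center}
If nobody stops, Player 1 is awarded the game with probability $\gamma$. Otherwise $Y$ is made public and a new round begins.
\end{example}

\begin{lem}\label{lemex2}
In Example \ref{ex2}, $\Jlo\le v^3/c$, and $V\to v$ as $\gamma\to0$.
\end{lem}

\begin{proof}
Fix a stopping time of Player 2. Call a round \emph{armed} if Player 2 would stop at its first epoch on observing $Y\ge1$. This is determined by the public history at that epoch. Let Player 1 wait for the first armed round. In it he stops at the first epoch if $Y\ge2$, and at the second epoch otherwise.

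Player 2 cannot win in an earlier round. In the armed round Player 1 wins if $Y=0$, whoever stops. If $Y=1$, Player 2 stops alone and loses. If $Y=2$, both stop and Player 1 wins by priority. So Player 2 wins only if $Y=3$, and $\Jlo\le v^3/c$.

If Player 1 never stops, each stop by Player 2 wins with conditional probability at most $\PP(Y\ge2\mid Y\ge1)=v$. Thus $V\le v$.

Conversely, let Player 2 stop with probability $h<v$ at the first epoch of every round with $Y\ge1$. Given the past, the behaviour of Player 1 in a round is a mixture of plans, each of which assigns one of three choices to each value of his signal. Let $R$ be the probability that the round ends by a stop, and let $P$ be the probability that it ends by a stop and Player 2 wins. The contributions to $(cP,cR)$ are
\[
\begin{array}{l|c|c}
\text{Choice of Player 1}&Y\ge2&Y\le1\\ \hline
\text{stop at the first epoch}&(v^3,\ v^2)&(1-v,\ 1-v)\\
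\text{stop at the second epoch}&(v^2,\ v^2)&((1-h)v(1-v),\ 1-v)\\
\text{do not stop}&(hv^2,\ hv^2)&(0,\ hv(1-v))
\end{array}
\]
In every entry except the bottom right one, the first coordinate is at least $v-h$ times the second. The same holds for the sum of the bottom right entry and any entry of the column $Y\ge2$, because
\[
(v-h)\bigl(v^2+hv(1-v)\bigr)\le v^3,\qquad (v-h)hv\le hv^2 .
\]
So every plan has $P\ge(v-h)R$. Every plan also has $R\ge hv/c\ge hv$. Hence the expected number of rounds is at most $1/(hv)$, and the game is awarded without a stop with probability at most $\gamma/(hv)$. Summing over rounds,
\[
V\ge(v-h)\Bigl(1-\frac{\gamma}{hv}\Bigr).
\]
Take $h=\sqrt\gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}}]
In Example \ref{ex1}, $m\delta\to-\ln(1-w)$ as $m\to\infty$. Choose first $m$ large and then $\gamma$ small. Lemma \ref{lemex1} gives
\[
|v_k-w|<\varepsilon,\qquad p_k<w+(1-w)\ln(1-w)+\varepsilon .
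\]
Part (a) is the case $k=1$, $w=1-v$, and part (c) is the case $k=2$, $w=v$. Part (b) follows from Lemma \ref{lemex2}, since $c\ge3/4$.

For (d), let all sojourn times equal $1$. The hidden state is a uniformly random function $y:B\to\{1,\dots,m\}$, which never changes and which only Player 2 observes. At epoch $0$, Player 2 chooses $b\in B$, and there are no other controls. The observable state records $b$ and the epoch. A stop by Player 1 at an epoch $n\in\{1,\dots,m\}$ wins unless $n=y(b)$. Every other stop loses, and at epoch $m+1$ the game is awarded to Player 2.

By stopping at a uniformly random epoch in $\{1,\dots,m\}$, Player 1 ensures $V\le1/m$. An ordinary stopping time of Player 1, however, is a deterministic function $f(b)$. Player 2 wins by choosing any $b$ with $f(b)=y(b)$ or $f(b)\notin\{1,\dots,m\}$. Hence
\[
\Jup\ge1-(1-1/m)^{|B|}.
\]
Choose first $m$ and then $|B|$ large. Exchanging the roles of the players gives the second game.
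\end{proof}

\begin{rem}
Taking $v=1-1/e$ in Theorem \ref{sharp}(c) shows that the constant $1/e$ in Corollary \ref{gap} is best possible. The exponent in Theorem \ref{nocontrol} cannot be replaced by any $s>1/3$. This follows from Theorem \ref{sharp}(b), because $1-\Jup\le1-V$ and $(1-v)^s+(4v^3/3)^s<1$ for small $v$.
\end{rem}

\begin{rem}
Three quantities are not determined here. The best constant in Theorem \ref{main}(b) lies between $2/27$ and $1$. For ordered terminal rewards, we do not know the best lower bound on $\Jlo$ when $V>3/4$. For ordered terminal rewards and arbitrary private signals, the supremum of $\Jup-\Jlo$ lies between $1/e$ and $\ln2$.
\end{rem}

\end{document}
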